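# The critical number of small examples for categorization in multi-state neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many unlabelled examples are needed to infer $p\simeq\alpha N$ random binary concepts in the multi-state model of Erichsen, Theumann and Dominguez, when the learning rule and the running time are unrestricted. The examples may follow any known law whose effective size $k$ diverges and is $o(N/\ln N)$. The answer depends on one explicit information ratio $R$. If $R$ stays below $1-h$, no network improves on an initial state that reveals a fraction $h$ of a concept. If $R$ stays above $1$, then for any $h>0$ the error can be made as small as with labelled examples. For error-free examples with $k\simeq\kappa\log_2p$ active bits on average, the critical mean number per concept is $2\ln2\,Npe^{-k}$ for $\kappa<1/2$, and $cN/k$ with $(1-e^{-c})/c=1-1/\kappa$ for $\kappa>1$. For these examples, a network with one multi-neuron coupling per example attains the lower bound in equilibrium. It does so exactly in the two ranges just given, and within a factor of two between them.

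## I. Introduction

An attractor network trained on examples of a concept can form a stable state near the concept itself, although the concept was never shown to it. This ability is called categorization [2]. Erichsen, Theumann and Dominguez [1] studied it in fully connected Hebbian networks of multi-state neurons, trained on "small" examples in which many bits are switched off. They found that low activity helps, and they compared the best case, in which every active bit is correct, to a puzzle. Among the questions they raise is how small and how few the examples can be.

Later work has treated the emergence of concepts in Hebbian networks [3], examples with blank entries [4], the capacity of the Hebbian dynamics [5] and exponential energy functions [6]. Each of these studies fixes a learning rule, so none shows how much a better rule could gain. For orientation, the squared signal-to-noise ratio in the replica-symmetric equations of Ref. [1] is at most about $sk^2/(pN)$. Here there are $N$ neurons and $p$ concepts, each with $s$ examples of $k\ll N$ correct bits. That theory therefore calls for $s$ of order $pN/k^2$ at least.

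The closest results that do not fix a rule come from statistics. Even [7] found, up to constant and logarithmic factors, when the labels of a Gaussian mixture with missing entries can be recovered. In our notation the conditions are $k\gtrsim\ln p$ and $sk^2\gtrsim N\ln p$. Romanov, Bendory and Ordentlich [8] considered Gaussian mixtures with random centres. They showed that, in the limit of small error, learning is as easy as with labels if the labels are decodable given the centres, and is harder by a diverging factor otherwise. Their converse uses two upper bounds on the mutual information, one from labelled data and one from a single sample.

The purpose of this paper is to find the exact limit for the examples of Ref. [1]. We prove that the smaller of those two bounds is attained, for every known law of the examples with $k\to\infty$ and $k=o(N/\ln N)$. Consequently, for initial states of small overlap, the optimal error jumps from its trivial value to its supervised value at a sharp threshold. This threshold differs from the one for decoding labels. Examples too small to be classified can still determine the concepts, and classifiable examples covering most bits of a concept can be useless. For error-free examples of logarithmic size we also construct a network that reaches the limit in equilibrium, losing at most a factor of two in an intermediate range of sizes.

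Several ideas are borrowed. Discontinuous learning at a counting bound is known for the binary perceptron [9] and for noiseless channels [10]. The information in one example is a soft-covering divergence, whose exponent is known for fixed channels [11]. A comparison between the redundancy of repeated reads and the cost of a label occurs in DNA storage [12]. We use two coupled replicas in the spirit of Franz and Parisi [13], and the area argument of coding theory [14]. Our network is a dense associative memory in the sense of Ref. [15].

Section II defines the model and Sec. III contains the general theory. Three-state examples and the network are treated in Sec. IV, and continuous examples in Sec. V. Section VI summarizes the results.

## II. The model

The concepts $\xi=(\xi^1,\dots,\xi^p)$ are independent and uniform in $\{-1,1\}^N$, with $p/N\to\alpha\in(0,\infty)$. Overlaps are written $m(z,z')=z\cdot z'/N$.

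There are $n=ps$ examples. Example $t$ has a hidden, uniformly random label $\mu_t$ and entries $\xi_i^{\mu_t}\lambda_i^t$. The $\lambda_i^t$ are independent, with a known law on $[-1,1]$ of mean $b$ and second moment $a$. The law and the integer $s$ may depend on $N$. This is the model of Ref. [1], except that $s$ is the mean number of examples per concept.

No information is lost if each entry is replaced by the conditional mean of the concept bit given that entry. We write $Y=(y^1,\dots,y^n)$ for the examples in this form. Let $\langle\cdot\rangle_0$ be the average over one example of a fresh random concept, so that the coordinates $y_i\in[-1,1]$ are independent and symmetric. The average over an example of a given concept $z$ is then

$$\langle f\rangle_z=\langle f\ell_z\rangle_0,\qquad \ell_z(y)=\prod_i(1+z_iy_i).\tag{1}$$

Put $\omega=\langle y_1^2\rangle_0$ and call $k=N\omega$ the *effective size* of an example. Note that $\langle\ell_z\rangle_{z'}\le e^{km(z,z')}$. For three-state examples $\omega=b^2/a$, and if $a=b$ then $k$ is the mean number of active bits. We assume throughout that

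$$k\to\infty,\qquad k=o(N/\ln N).\tag{2}$$

Let $I_j$ be the mutual information, in nats, between a concept bit and $j$ labelled observations of it. Let $\varepsilon_j$ be the least probability of misreading the bit from them. The sequence $I_j$ is nondecreasing and concave. Also $I_1=\langle\chi(y_1)\rangle_0$, where $\chi(u)=\sum_{r\ge1}u^{2r}/[2r(2r-1)]$ is the relative entropy of a spin of mean $u$ with respect to an unbiased spin. This series and the Bhattacharyya and Pinsker inequalities give, for $j\le j'$,

$$\frac\omega2\le I_1\le\omega\ln2,\qquad \varepsilon_j\le e^{-j\omega/2},\qquad 0\le\varepsilon_j-\varepsilon_{j'}\le\sqrt{I_{j'}-I_j}\le\sqrt{1-j/j'}.\tag{3}$$

We call $s\omega$ the *coverage*. It follows that $I_s$ is of order $\min(s\omega,1)$, and tends to $\ln2$ if the coverage diverges.

A *fragment* $\eta^\mu$ is obtained from $\xi^\mu$ by keeping each bit independently with probability $h$ and setting the others to zero. A *network* is any rule, possibly random, that produces a state $S\in[-1,1]^N$ from $Y$ and the initial state $\eta^1$. This includes every choice of synapses, neuron states, threshold, temperature and dynamics. It also includes binary initial states with independent errors and overlap $h$, which are obtained by filling the zeros at random.

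As in Ref. [1], the categorization error is $\varepsilon_c=\frac12[1-\mathbb E\,m(S,\xi^1)]$. Its infimum $\varepsilon^*(h)$ over all networks satisfies

$$(1-h)\varepsilon_s-o(1)\le\varepsilon^*(h)\le\tfrac12(1-h).\tag{4}$$

The upper bound is the error of the initial state. The lower bound follows by revealing the labels and using (3).

Given the concepts, an example has density $L_\xi=p^{-1}\sum_\mu\ell_{\xi^\mu}$. The relevant parameters are

$$D=I(\xi;y^1)=\mathbb E\langle L_\xi\ln L_\xi\rangle_0,\qquad R=\frac{sD}{NI_s}.\tag{5}$$

By convexity $D\le NI_1\le k$. The ratio $R$ is nondecreasing in $s$.

For a set $A$ of labels put $L_A=1+p^{-1}\sum_{\mu\in A}(\ell_{\xi^\mu}-1)$. The concepts are independent and exchangeable, so $I(\xi^j;y^1\mid\xi^1,\dots,\xi^{j-1})$ is nondecreasing in $j$. Hence, for fixed $A$,

$$\mathbb E\langle L_A\ln L_A\rangle_0=I\big((\xi^\mu)_{\mu\in A};y^1\big)\le|A|D/p.\tag{6}$$

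## III. General theory

Write $\eta=(\eta^1,\dots,\eta^p)$. The following results hold for every law satisfying (2) and every sequence $s$.

**Theorem 1.** *For fixed $h\in[0,1)$,*

$$\frac{I(\xi;Y\mid\eta)}{pN}=\min\Big\{\frac{sD}N,\ (1-h)I_s\Big\}+o(1).$$

**Theorem 2.** *Fix $h\in(0,1)$.*

*(a) If $\limsup R<1-h$, then $\varepsilon^*(h)=\frac12(1-h)-o(1)$. This remains true if the network receives the fragments of all the concepts.*

*(b) If $\liminf R>1$, then $\varepsilon^*(h)=(1-h)\varepsilon_s+o(1)$.*

When $h\to0$ after $N\to\infty$, the error thus jumps from one end of (4) to the other at $R=1$. We call $s_c$ a *critical number* if $\limsup s/s_c<1$ implies $\limsup R<1$, and $\liminf s/s_c>1$ implies $\liminf R>1$. By (3),

$$s_c=\frac{N\ln2}{D}\qquad\text{whenever }D=o(k).\tag{7}$$

Below, $C$ denotes constants independent of $N$.

### A. The information in one example

Under $\langle\cdot\rangle_z$, the variable $X=\ln(\ell_z/p)$ has cumulant generating function

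$$\psi(\sigma)=N\ln\langle(1+y_1)^{1+\sigma}\rangle_0-\sigma\ln p.$$

We have $\psi(0)=0$ and $\psi'(0)=NI_1-\ln p$. The inequality $u\ln^2u\le(u-1)^2$ gives $0\le\psi''\le4k$ on $[0,2]$. Let $\psi_*=\psi(\sigma_*)$ be the minimum of $\psi$ on $[0,1]$.

**Lemma 1.**

*(i) $NI_1-\ln p\le D\le\langle\ln[1+(\ell_z-1)/p]\rangle_z\le(NI_1-\ln p)_++O(\sqrt k)$.*

*(ii) If $k=O(\ln p)$, then $\ln D=\psi_*+O(\sqrt k)$ and $\ln(pD)\ge\min(NI_1,\ln p)-O(\sqrt k)$.*

*(iii) If $\psi'(1)\le-\gamma k$ for a fixed $\gamma\in(0,1)$, then $D\sim e^k/(2p)$.*

*Proof.* (i) By symmetry $D=\mathbb E\langle\ln L_\xi\rangle_{\xi^1}$. Keeping only the first term of $L_\xi$ gives the first inequality. Jensen's inequality over the other concepts gives the second. The third follows from $\ln(1+e^X)\le\ln2+X_+$ and the mean and variance of $X$.

(ii) Part (i) and $\ln(1+u)\le u^\sigma/\sigma$ give $D\le e^{\psi(\sigma)}/\sigma$. Taking $\sigma=\max(\sigma_*,1/k)$ yields $D\le Cke^{\psi_*}$.

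For the converse let $\varphi(u)=u\ln u-u+1$, so that $D=\mathbb E\langle\varphi(L_\xi)\rangle_0$. At fixed $y$ put

$$g_\mu=\min(\ell_{\xi^\mu}/p,1),\qquad v=\mathbb E\,\ell_{\xi^1}g_1\le1,\qquad f=\tfrac14\sum_\mu(g_\mu-\mathbb Eg_\mu).$$

Since $\mathbb Eg_1\le1/p$ and $p\,\mathbb Eg_1^2\le v$, we have $\mathbb EfL_\xi\ge v/4-1/(4p)$ and $\mathbb Ee^f\le e^{v/16}\le1+v/8$. The inequality $\varphi(u)\ge fu-e^f+1$ now gives

$$D\ge\tfrac18\langle\min(e^X,1)\rangle_z-\frac1{4p}.\tag{8}$$

Tilt the law of $X$ by $e^{\sigma_*X-\psi_*}$. The function $\min(X,0)-\sigma_*X$ is 1-Lipschitz. It vanishes at the tilted mean $\psi'(\sigma_*)$, whether $\sigma_*$ is interior or an endpoint. By Jensen's inequality, the average in (8) is therefore at least $e^{\psi_*-2\sqrt k}$. Convexity gives $\psi_*+\ln p\ge\min(NI_1,\ln p)$, which is of order $k$. The last term of (8) is thus negligible, and both claims follow.

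(iii) The hypothesis implies $k=O(\ln p)$, so $\mathbb E\langle(L_\xi-1)^2\rangle_0=[(1+\omega)^N-1]/p\sim e^{\psi(1)}\sim e^k/p$. Let $\zeta=\gamma/4$. Then $|\varphi(u)-\frac12(u-1)^2|\le C|u-1|^{2+\zeta}$. Rosenthal's inequality [16], applied at fixed $y$ with $\ell=\ell_{\xi^1}$, gives

$$\mathbb E|L_\xi-1|^{2+\zeta}\le C\big[p^{-1-\zeta}\,\mathbb E\ell^{2+\zeta}+(\mathbb E\ell^2/p)^{1+\zeta/2}\big].$$

As $\mathbb E\ell=1$, we have $(\mathbb E\ell^2)^{1+\zeta/2}\le\mathbb E\ell^{2+\zeta/2}$. The average over $y$ is at most $C[e^{\psi(1+\zeta)}+e^{\psi(1+\zeta/2)}]$. This is $o(e^{\psi(1)})$, because $\psi'(1)\le-\gamma k$ and $\psi''\le4k$. ∎

### B. The free energy and a second replica

Let $\pi_\mu$ be uniform on the binary states that agree with the nonzero entries of $\eta^\mu$, and let $\pi=\prod_\mu\pi_\mu$. Summing over $x=(x^1,\dots,x^p)$, we have

$$Z=\sum_x\pi(x)\prod_tL_x(y^t),\qquad I(\xi;Y\mid\eta)=nD-\mathbb E\ln Z.$$

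The quantity $\mathbb E\ln Z$ is a relative entropy and is nonnegative. Revealing the labels and using the concavity of $I_j$ gives $I(\xi;Y\mid\eta)\le pN(1-h)I_s$. Thus

$$\frac{\mathbb E\ln Z}{pN}\ge\max(\Delta,0),\qquad\text{where }\Delta=\frac{sD}N-(1-h)I_s.\tag{9}$$

Theorem 1 asserts that (9) is asymptotically an equality.

We may pass to subsequences. If $s\omega\to0$, Theorems 1 and 2(b) are trivial. If $sD/N\to\infty$, we keep only $\lceil MN/D\rceil$ examples per concept, for a large constant $M$. The coverage is then at least $M$, so by (3) both statements follow from the case $sD=O(N)$ on letting $M\to\infty$.

We therefore assume that $sD=O(N)$ and that the coverage has a positive limit, finite or infinite. Fix $\delta\in(0,1/6)$, and write $o_\delta(1)$ for terms that vanish when $N\to\infty$ and then $\delta\to0$. We shall find $q\in[0,1]$ such that

$$\frac{\mathbb E\ln Z}{pN}\le q\Delta+o_\delta(1).\tag{10}$$

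Together with (9), this proves Theorem 1.

The number $q$ measures the agreement between the truth and a replica. The replica consists of concepts $x$ and labels $\nu_t$ drawn from the posterior

$$Z^{-1}\pi(x)\prod_t\big[\ell_{x^{\nu_t}}(y^t)/p\big].\tag{11}$$

By Bayes' rule, $(x,\nu,Y,\eta)$ has the same law as $(\xi,\mu,Y,\eta)$. This is the Nishimori identity.

Call $\xi$ *regular* if any two concepts differ in more than $N/3$ sites and the matrix $\xi$ has operator norm $\|\xi\|^2\le K_0N$. For a suitable $K_0=K_0(\alpha)$, regularity fails with exponentially small probability [17]. It implies $\sum_\mu m(z,\xi^\mu)^2\le K_0$ for every state $z$. In particular, at most $K=\lceil K_0/\delta^2\rceil$ concepts have overlap above $\delta$ with $z$.

### C. Finite coverage

Here $s$ is of order $N/k$, so $\ln N\ll s\ll N$. Let $\mathcal C_\mu=\{t:\mu_t=\mu\}$ and $\mathcal C'_\nu=\{t:\nu_t=\nu\}$. Since $\ln Z\le nN$, we may ignore events whose probability is smaller than every power of $1/N$. We thus assume that $\xi$ and $x$ are regular and that all classes have size between $(1-\delta)s$ and $(1+\delta)s$. Define

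$$T_\nu=\{t\in\mathcal C'_\nu:\ m(x^\nu,\xi^{\mu_t})>\delta\},\qquad q=\frac1n\,\mathbb E\sum_\nu|T_\nu|,$$

$$M_\nu(T)=\sum_z\pi_\nu(z)\prod_{t\in T}\ell_z(y^t).$$

Each $T_\nu$ lies in a union of at most $K$ true classes. Given the true labels, the family $(T_\nu)$ therefore takes at most $[(p+1)^K2^{2Ks}]^p=e^{o(pN)}$ values.

Put $W=Z/\prod_\nu[p^{-|T_\nu|}M_\nu(T_\nu)]$. By (11), one family contributes to the posterior average of $W$ at most

$$\sum_x\ \prod_\nu\frac{\pi_\nu(x^\nu)\prod_{t\in T_\nu}\ell_{x^\nu}(y^t)}{M_\nu(T_\nu)}\ \prod_{t\notin\bigcup T_\nu}\ \frac1p\sum_{\nu:\ m(x^\nu,\xi^{\mu_t})\le\delta}\ell_{x^\nu}(y^t).$$

Average over the examples outside $\bigcup T_\nu$, given $\xi$, $\eta$ and the true labels. Each factor of the last product has mean at most $e^{\delta k}$, and the remaining sum over $x$ equals one. Markov's inequality gives

$$\ln Z\le\sum_\nu\big[\ln M_\nu(T_\nu)-|T_\nu|\ln p\big]+\delta kn+o(pN).\tag{12}$$

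Now fix the true labels and a set $T\subset\mathcal C_\nu$. Then $M_\nu(T)$ is a product of $N$ independent, identically distributed factors. Each factor has mean at most $(1+\omega)^{2s}=O(1)$, and its reciprocal has mean at most one. Its logarithm has mean $|T|I_1-(1-h)I_{|T|}$. Chernoff's bound and a union over the $p2^{2s}=e^{o(N)}$ choices show that

$$\big|\ln M_\nu(T)-N\big[|T|I_1-(1-h)I_{|T|}\big]\big|\le\delta N\tag{13}$$

for all $\nu$ and all $T\subset\mathcal C_\nu$, except with exponentially small probability. By the Nishimori identity, (13) also holds for all $T\subset\mathcal C'_\nu$.

Concavity and monotonicity give $I_j\ge jI_s/[(1+\delta)s]$ for $j\le(1+\delta)s$. Insert this, (13) and $NI_1-\ln p\le D$ into (12). Since $kn=O(pN)$, we obtain (10).

### D. Diverging coverage

Now $I_s\to\ln2$ and $D=O(N/s)=o(k)$. Lemma 1 and (3) give, for large $N$,

$$\psi'(0)\le o(k),\qquad k\le3\ln p,\qquad pD\ge e^{k/3}.\tag{14}$$

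An error of $\delta k$ per example, as in (12), is no longer affordable. All errors must be $o(D)$. We first truncate the likelihoods, setting

$$B=\delta^2k/32,\qquad\tilde\ell_z=\min(\ell_z,pe^B),\qquad\tilde L_x=p^{-1}\sum_\nu\tilde\ell_{x^\nu}.$$

**Lemma 2.** *(a) Both $\langle\ln(\ell_z/\tilde\ell_z)\rangle_z$ and $\mathbb E\langle L_\xi\ln_+[(L_\xi+1)e^{-B}]\rangle_0$ are $o(D)$.*

*(b) If $z$ and $z'$ differ in at least $\delta N$ sites, then $\langle\tilde\ell_z\rangle_{z'}\le pDe^{-B}$.*

*Proof.* For fixed $\beta\in(0,1)$ take $\sigma=\max(\sigma_*,\beta/4)$. If $\sigma\ne\sigma_*$, then $\psi'(\sigma_*)\le o(k)$. In either case $\psi(\sigma)\le\psi_*+\beta^2k/8+o(k)$, and Lemma 1(ii) gives

$$e^{\psi(\sigma)-\beta\sigma k}\le De^{-\beta^2k/16}.\tag{15}$$

(a) Take $\beta=B/k$ and use $\ln_+u\le u^\sigma/\sigma$. The first quantity is at most $e^{\psi(\sigma)-\sigma B}/\sigma$. In the second, the integrand vanishes unless $L_\xi\ge2$, and is then at most $Ce^{-\sigma B}|L_\xi-1|^{1+\sigma}$. The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum X_j|^r\le2\sum\mathbb E|X_j|^r$ for independent centred variables and $1\le r\le2$. It gives $\mathbb E\langle|L_\xi-1|^{1+\sigma}\rangle_0\le4e^{\psi(\sigma)}$. Now apply (15).

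(b) Put $J_\pm=\langle(1\pm y_1)(1+y_1)^\sigma\rangle_0$. Since $(1+u)^\sigma-(1-u)^\sigma\ge2\sigma u$ on $[0,1]$, we have $J_+-J_-\ge2\sigma\omega$. Also $J_+\le2$, so $J_-/J_+\le1-\sigma\omega$. Therefore

$$\langle\tilde\ell_z\rangle_{z'}\le(pe^B)^{1-\sigma}J_+^N(1-\sigma\omega)^{\delta N}\le pe^Be^{\psi(\sigma)-\delta\sigma k}.$$

Apply (15) with $\beta=\delta$. ∎

The replica will select a set of concepts that depends on the data, so we need a version of (6) for random sets. Define the convex function

$$\phi(u)=\max_{|f|\le B}(fu-e^f+1)\le\varphi(u).$$

The maximizer $f(u)$ is $\ln u$ clipped to $[-B,B]$. A trial value with $|f|\le1/2$ shows that $\phi(u)\ge\frac14\min\{(u-1)^2,|u-1|\}$. Consequently

$$(1+u)f(u)^2\le CB^2\phi(u),\qquad u\le2+C\phi(u).\tag{16}$$

Write $F_A=\langle\phi(L_A)\rangle_0$ and $f_A=f(L_A)$.

**Lemma 3.** *For a random set $A$ of labels, depending in any way on the other variables,*

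$$\mathbb EF_A=O(D),\qquad\mathbb E\sum_t\ln L_A(y^t)\le nD\,\frac{\mathbb E|A|}p+o(pN).$$

*Proof.* We first take $A$ fixed.

*Step 1: concentration of $F_A$.* Let $\varrho=1-1/k$. For bounded $f$, the function $z\mapsto\langle f\rangle_z$ is multilinear on $[-1,1]^N$. We claim that at every binary $z$

$$|\nabla_z\langle f\rangle_z|^2\le2e\,\omega k\,\langle f^2\rangle_{\varrho z}.\tag{17}$$

By symmetry take $z=(1,\dots,1)$. For a unit vector $v$, the Cauchy–Schwarz inequality bounds the squared derivative along $v$ by $\langle f^2\rangle_{\varrho z}\langle(v\cdot\nabla\ell_z)^2/\ell_{\varrho z}\rangle_0$. The second factor is built from the one-site averages

$$\Big\langle\frac{y_1^2}{1+\varrho y_1}\Big\rangle_0=:J\le\omega k,\qquad\Big\langle\frac{y_1(1+y_1)}{1+\varrho y_1}\Big\rangle_0=\frac Jk,\qquad\Big\langle\frac{(1+y_1)^2}{1+\varrho y_1}\Big\rangle_0=1+\frac J{k^2}.$$

It is at most $(1+1/N)^N(\omega k+N\omega^2)\le2e\,\omega k$, which proves (17).

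Let a prime denote the flip of one bit of one concept in $A$. By convexity, $F_A-F'_A\le\langle f_A(L_A-L'_A)\rangle_0$. Summing over the bits and using (17), we get

$$\sum(F_A-F'_A)_+^2\le\frac{8e\,\omega k}p\langle f_A^2\bar L_A\rangle_0.$$

Here $\bar L_A$ is the average of $L_A$ over independent sign changes of the $y_i$, each of probability $1/(2k)$. These changes preserve $\langle\cdot\rangle_0$, so $\langle\phi(\bar L_A)\rangle_0\le F_A$. By (16), the sum is at most $4\Lambda F_A$, with $\Lambda=Ck^4/(pN)$.

The logarithmic Sobolev inequality on the cube reads $\mathrm{Ent}(g^2)\le\mathbb E\sum(g-g')_+^2$ [16]. Take $g=e^{\tau F_A/2}$ and $\Psi(\tau)=\ln\mathbb Ee^{\tau F_A}$. The inequality becomes $(\Psi/\tau)'\le\Lambda\Psi'$, which integrates to $\Psi\le\tau\,\mathbb EF_A/(1-\Lambda\tau)$. By (6) and (14), uniformly in $A$,

$$\ln\mathbb Ee^{\tau F_A}\le(1+o(1))\,\tau D|A|/p\qquad\text{for }0<\tau=O(pk/D).\tag{18}$$

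*Step 2: the concepts outside $A$.* For uniform $z$ and bounded $g$,

$$\omega\ln\mathbb E_z\exp(\langle g\rangle_z/\omega)\le\ln\langle e^g\rangle_0.\tag{19}$$

This is a strong data-processing inequality [19]. To check it, give $z$ an arbitrary law. The relative entropy of the resulting example with respect to $\langle\cdot\rangle_0$ is at most $\omega\sum_i\mathbb E\chi(\mathbb E[z_i\mid y_{<i}])$, because $\chi(uv)\le u^2\chi(v)$. By convexity this is at most $\omega\sum_i\mathbb E\chi(\mathbb E[z_i\mid z_{<i}])$, which is $\omega$ times the relative entropy of $z$. The Gibbs variational principle gives (19).

Now let $g=e^{\omega f_A}-1$. Given $\xi$, the logarithm of the mean of $\exp[\omega\sum_tf_A(y^t)]$ is at most

$$n\langle gL_\xi\rangle_0=n\langle gL_A\rangle_0+s\sum_{\mu\notin A}\big(\langle g\rangle_{\xi^\mu}-\langle g\rangle_0\big).$$

We have $g\le\omega f_A+\omega^2f_A^2$ and $\langle f_AL_A\rangle_0=F_A+\langle e^{f_A}-L_A\rangle_0\le(1+Ce^{-B})F_A$. By (16), the first term is at most $(1+o(1))n\omega F_A$.

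For the second term, note that $s\omega^2B^2=O(k^4/ND)\to0$. Averaging its exponential over the concepts outside $A$ with (19) gives at most $\exp(ps^2\omega\langle g^2\rangle_0)=\exp[o(n\omega F_A)]$. Since $n\omega=O(pk/D)$, Eq. (18) yields

$$\ln\mathbb E\exp\Big[\omega\sum_tf_A(y^t)\Big]\le(1+o(1))\,\omega nD|A|/p.\tag{20}$$

*Step 3: random $A$.* For variables $X_A$ indexed by the $2^p$ sets,

$$\mathbb E\max_AX_A\le\tau^{-1}\big(p\ln2+\max_A\ln\mathbb Ee^{\tau X_A}\big).\tag{21}$$

Taking $X_A=F_A$ and $\tau=pk/D$ proves the first claim. Taking $X_A=\sum_tf_A(y^t)-nD|A|/p$ and $\tau=\omega$ proves the second with $f_A$ in place of $\ln L_A$. Finally $\ln L_A\le f_A+\ln_+[(L_\xi+1)e^{-B}]$, and Lemma 2(a) disposes of the last term. ∎

Let $G$ be the set of $\mu$ such that $\xi^\mu$ differs from some $x^\nu$ in fewer than $\delta N$ sites, and put $q=\mathbb E|G|/p$. From now on $A=G$ if $|G|\le(1-\delta)p$, and $A=\{1,\dots,p\}$ otherwise. Define $\Gamma=\langle L_\xi\tilde L_x/L_A\rangle_0$, with $0/0=0$. The next lemma says that the replica gains nothing from the concepts it has missed.

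**Lemma 4.** $\mathbb E(\Gamma-1)\le o(D)$.

*Proof.* If $A$ contains all labels, then $\Gamma\le1$. We work on the complementary event, where $L_A\ge\delta$. Since $\langle\tilde L_x\rangle_0\le1$, we have $\Gamma-1\le\Gamma_1+\Gamma_2$, with

$$\Gamma_1=\frac1p\Big\langle\Big(\sum_{\mu\notin A}\xi^\mu\cdot y\Big)\Big(\frac{\tilde L_x}{L_A}-1\Big)\Big\rangle_0,\qquad\Gamma_2=\frac1{p^2}\sum_\nu\sum_{\mu\notin A}g_{A,x^\nu}(\xi^\mu),$$

$$g_{A,v}(z)=\big\langle(\ell_z-1-z\cdot y)\,\tilde\ell_v/L_A\big\rangle_0.$$

*The linear part.* The first factor in $\Gamma_1$ has mean square at most $\omega p\,\mathbb E\|\xi\|^2=O(kp)$. The second has mean square at most $C\,\mathbb E\langle(\tilde L_x-1)^2\rangle_0+C\,\mathbb EF_A$. The $x^\nu$ are marginally independent and uniform. Splitting into variance and bias, and then using (8), we find

$$\mathbb E\langle(\tilde L_x-1)^2\rangle_0\le\frac{\langle\tilde\ell_z^2\rangle_0}p+\langle\ell_z-\tilde\ell_z\rangle_0\le2e^B\langle\min(e^X,1)\rangle_z\le Ce^BD.$$

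By Lemma 3 and (14), $\mathbb E|\Gamma_1|\le C\sqrt{ke^BD/p}=o(D)$.

*The remainder.* Fix a set $A$ with $|A|\le(1-\delta)p$, the concepts in it, and a binary state $v$. By symmetry take $v=(1,\dots,1)$. Write $y_U=\prod_{i\in U}y_i$. The Fourier coefficients of $g=g_{A,v}$ vanish for $|U|\le1$. Otherwise they equal $\hat g(U)=\langle uy_U\rangle_v$, where $u=\tilde\ell_v/(\ell_vL_A)\in[0,1/\delta]$.

On sets of size $d$, the Gram matrix $\langle y_Uy_{U'}\rangle_v=\omega^{|U\cup U'|}$ has row sums at most $\vartheta^d$, where $\vartheta=\omega(1+k)$. Hence

$$\sum_{|U|=d}\hat g(U)^2\le\vartheta^d/\delta^2.$$

Bonami's inequality, $\|g\|_{r+1}^2\le\sum_Ur^{|U|}\hat g(U)^2$ for $r\ge1$ [16], gives $\|g\|_r\le2r\vartheta/\delta$ when $r\vartheta\le1/2$. Thus $\bar g=\min(|g|,1)$ obeys this bound for every integer $r\ge1$. Summing the exponential series gives $\mathbb E_z\exp[\delta\bar g/(4e\vartheta)]\le2$.

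The concepts outside a fixed $A$ are independent of $g_{A,v}$. The argument of (21), applied to the at most $2^{p+N}$ pairs $(A,v)$, gives

$$\mathbb E\max_{A,v}\sum_{\mu\notin A}\bar g_{A,v}(\xi^\mu)\le\frac{4e\vartheta}\delta(2p+N)\ln2=O(k^2).$$

In $\Gamma_2$, each $\xi^\mu$ differs from each $x^\nu$ in at least $\delta N$ sites. Lemma 2(b) and $\langle(z\cdot y)^2\rangle_v\le k+k^2$ bound each term above by $g_0=(pDe^{-B}+k+1)/\delta$, and hence by $g_0\bar g$. By (14), $\mathbb E\Gamma_2\le Ck^2g_0/p=o(D)$. ∎

We can now prove (10). Let $\rho_\nu$ be the equal mixture of $\pi_\nu$ and the uniform law on the states at distance less than $\delta N$ from some concept. Let $\rho=\prod_\nu\rho_\nu$. Since $A$ and $\Gamma$ depend only on $(\xi,x)$, the variable

$$\frac{\rho(x)\,Z}{\pi(x)\prod_tL_x(y^t)}\ \prod_t\frac{\tilde L_x(y^t)}{\Gamma\,L_A(y^t)}$$

has mean at most one. To see this, sum over the posterior and then average over $Y$ given $\xi$. Jensen's inequality gives

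$$\mathbb E\ln Z\le\mathbb E\ln\frac{\pi(x)}{\rho(x)}+\mathbb E\sum_t\ln\frac{L_x(y^t)}{\tilde L_x(y^t)}+\mathbb E\sum_t\ln L_A(y^t)+n\,\mathbb E(\Gamma-1).$$

We bound the four terms in order.

1. Always $\pi_\nu/\rho_\nu\le2$. If $\xi$ is regular, at least $|G|$ of the $x^\nu$ are near a concept. For these the ratio is at most $2p\,e^{NH_2(\delta)}2^{-N_\nu}$, where $H_2$ is the binary entropy and $N_\nu$ counts the zeros of $\eta^\nu$. As $\mathbb E|N_\nu-(1-h)N|\le\sqrt N$, the first term is at most $pN[-q(1-h)\ln2+o_\delta(1)]$.
2. By the Nishimori identity and the log-sum inequality, the second term is at most $n\langle\ln(\ell_z/\tilde\ell_z)\rangle_z=o(nD)$.
3. By Lemma 3, the third term is at most $(q+\delta)nD+o(pN)$.
4. By Lemma 4, the fourth term is at most $o(nD)$.

Since $nD=O(pN)$, this proves (10), and with it Theorem 1. ∎

### E. The categorization error

*Proof of Theorem 2(a).* Choose $h'>h$ with $\limsup R<1-h'$. Enlarge the fragments to density $h'$ by revealing further bits independently. By Theorem 1, the mutual information is $nD+o(pN)$ at both densities. The new bits therefore reduce the conditional entropy of $\xi$ by $pN(h'-h)\ln2-o(pN)$.

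By subadditivity and symmetry, this reduction is at most $pN(h'-h)$ times the entropy of one unrevealed bit given $(Y,\eta)$. That entropy must tend to $\ln2$. The conditional mean of an unrevealed bit then tends to zero in $L^1$, so every network has $\mathbb E\,m(S,\xi^1)\le h+o(1)$. ∎

*Proof of Theorem 2(b).* Draw the replica without using fragments, so that (9) and (10) apply with $h=0$. After the reductions of Sec. III B, $\Delta$ is bounded below by a positive constant. Hence $q=1-o_\delta(1)$. We build from the replica a list of $e^{o(N)}$ states whose best member has expected error at most $\varepsilon_s+o_\delta(1)$.

At diverging coverage the list is $x^1,\dots,x^p$. By symmetry, $1\in G$ with probability $q$.

At finite coverage, consider every subset $T$ of every union of at most $K$ classes $\mathcal C'_\nu$. Put in the list the bitwise maximum-likelihood estimate of a concept from the examples in $T$. One of these sets is $T^*=\mathcal C_1\cap\bigcup_\nu T_\nu$. By symmetry $\mathbb E|T^*|=qs$, so $\mathbb E|\mathcal C_1\setminus T^*|=o_\delta(1)s$. By Hoeffding's inequality, the estimates have error fraction $\varepsilon_{|T|}+o(1)$ simultaneously for all $e^{o(N)}$ subsets $T\subset\mathcal C_1$. The required property follows from (3).

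The positions revealed by $\eta^1$ are independent of the list and of $\xi^1$. By Hoeffding's inequality they measure the errors of all its members to within $o(1)$. Use the member that agrees best with $\eta^1$ to fill in the zeros of $\eta^1$. The error is at most $(1-h)\varepsilon_s+o_\delta(1)$, and (4) completes the proof. ∎

## IV. Three-state examples

We turn to the case singled out in Ref. [1], namely $\lambda\in\{0,1\}$ and $a=b=k/N$. An example is a piece of a concept, with $|y|$ active bits. The likelihood $\ell_S(y)$ equals $2^{|y|}$ if $S$ *fits* the piece, that is, agrees with all its active bits. It is zero otherwise. In this section $k\to\infty$ and $k/\log_2p\to\kappa\in[0,\infty)$.

### A. The critical number of examples

**Corollary 1.** *A critical number is given by*

$$s_c=\begin{cases}2\ln2\;Np\,e^{-k},&0\le\kappa<\frac12,\\[2pt] N\ln2/D=N\,p^{(\kappa-1-\ln\kappa)/\ln2+o(1)},&\frac12\le\kappa\le1,\\[2pt] c_\kappa N/k,&\kappa>1,\end{cases}$$

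*where $c_\kappa$ is the positive solution of $(1-e^{-c})/c=1-1/\kappa$.*

*Proof.* Here $I_s=[1-(1-a)^s]\ln2$ and $\psi(\sigma)=N\ln[1+a(2^\sigma-1)]-\sigma\ln p$. For $\kappa\le1$, Lemma 1(i) gives $D=o(k)$, so (7) applies. If $\kappa<1/2$, use Lemma 1(iii) and $\psi'(1)\le2k\ln2-\ln p$. If $1/2\le\kappa\le1$, use Lemma 1(ii), where $2^{\sigma_*}\to1/\kappa$.

For $\kappa>1$, Lemma 1(i) gives $D\sim(1-1/\kappa)k\ln2$. At coverage $sa\to c$ we obtain $R\to(1-1/\kappa)c/(1-e^{-c})$, which is strictly increasing in $c$. ∎

For instance, take $\kappa=5/4$, for which $c_\kappa\approx4.97$. Just below the threshold, the pieces contain more than 99% of the bits of each concept and no wrong bit. Yet no network can improve on a sufficiently small fragment. Just above the threshold, the error can be brought below 0.4%. This takes of order $N/\ln N$ examples per concept, whereas the Hebbian estimate in Sec. I is of order $N^2/\ln^2N$.

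### B. A network that attains the bound

Consider binary neurons with the Hamiltonian

$$H(S)=-\sum_t\Big[\ln r_S(y^t)-\frac{S\cdot y^t}p\Big],\qquad r_S=1+\frac{\ell_S-1}p.\tag{22}$$

Up to a constant, each example adds a reward $\ln[1+2^{|y|}/(p-1)]$ for fitting it, together with a weak opposing field. As with the Hebb rule, each example is used once and affects only its active neurons. The field cancels the attraction towards the majority vote of all the concepts.

Clamp the neurons revealed by $\eta^1$, and draw the others from the Gibbs distribution at temperature one. Define $D_1=p\langle r_z\ln r_z\rangle_0$.

**Theorem 3.** *For the examples of this section, $(\frac12-o(1))D\le D_1\le D$. Moreover $D_1\sim D$ if $\kappa<1/2$ or $\kappa>1$. If $h\in(0,1)$ is fixed, $sD=O(N)$ and*

$$\liminf\frac{sD_1}{NI_s}>1-h,$$

*then the network (22) has equilibrium error $\varepsilon_c=(1-h)\varepsilon_s+o(1)$.*

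Thus for $\kappa\notin[\frac12,1]$, Theorem 2(a) is sharp at every fixed $h$. The critical fraction of a concept that must be supplied is $(1-R)_+$. The condition $sD=O(N)$ can always be met by discarding examples.

*Proof.* Put $w(y)=\ln[1+(2^{|y|}-1)/p]$, and let $\bar w=\langle\ln r_z\rangle_z$ be its mean. Equation (6) and Lemma 1(i) give $D_1\le D\le\bar w$. Next,

$$\bar w\le p\langle(r_z-1)\ln r_z\rangle_0\le(2+o(1))D_1,$$

because $\langle\ln r_z\rangle_0\le0$ and $(r-1)\ln r\le(2+o(1))\varphi(r)$ for $r\ge1-1/p$. For $\kappa<1/2$, the expansion in Lemma 1(iii), applied to the single term $(\ell_z-1)/p$, gives $D_1\sim e^k/(2p)$. For $\kappa>1$, the bound $r_z\ge\max(\ell_z/p,1-1/p)$ gives $D_1\ge k\ln2-\ln p-1$. This proves the statements about $D_1$.

We record two further bounds. By Lemma 1(ii), $p\bar w\ge e^{2\gamma k}$ for some constant $\gamma>0$, so

$$sk^2e^{\gamma k}/p=o(N).\tag{23}$$

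Also $w\le|y|$, and adding one active bit changes $w$ to at most $2w+1/p$. Size-biasing the binomial variable $|y|$ gives $\langle w^2\rangle_0\le Ck\bar w$.

Call a site *covered* if it is clamped or is active in some example of concept 1. At an uncovered site, $\xi_i^1$ is independent of the output. These sites contribute $(1-h)\varepsilon_s+o(1)$ to the error. It remains to show that only $o(N)$ covered sites are wrong. This is trivial if $sa\to0$, so assume that $sa$ has a positive limit, finite or infinite. The statements below hold with probability tending to one.

*Step 1: examples of other concepts.* Condition on $\xi$, $\eta^1$ and the labels. We may assume that $\xi$ is regular and that all classes have size $(1+o(1))s$. We may also assume that every $\xi^\mu$ with $\mu\ne1$ contradicts $\eta^1$ on at least $hN/3$ sites.

A piece of such a concept can fit a clamped state only if it avoids those sites. This has probability at most $e^{-hk/3}$, and conditioning on it makes the piece stochastically smaller. The total weight $w$ of these pieces in one class thus has mean and variance $o(N)$. By Chebyshev's inequality, it is $o(N)$ for all classes at once. The field terms of one class total $O(sk/p)=o(N)$, uniformly in $S$. Hence, for every clamped $S$, the boundedly many classes $\mu\ne1$ with $|m(S,\xi^\mu)|>\gamma$ contribute at most $o(N)$ to $-H(S)$.

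For the other classes put $m=m(S,\xi^\mu)$. Using the product structure, and $S\cdot y\ge0$ on a fitting piece, we find

$$\langle r_Se^{-S\cdot y/p}\rangle_{\xi^\mu}\le1+\frac{e^{km}-1-km}p+O\Big(\frac{k^2}{p^2}\Big)\le1+\frac{k^2e^{\gamma k}m^2}p+O\Big(\frac{k^2}{p^2}\Big).$$

By regularity and (23), their joint Boltzmann factor has mean at most $e^{o(N)}$.

Let $\mathcal B$ be a set of clamped states determined by the conditioning and the examples of concept 1. Markov's inequality gives

$$\sum_{S\in\mathcal B}\pi_1(S)e^{-H(S)}\le e^{o(N)}\sum_{S\in\mathcal B}\pi_1(S)\prod_{t\in\mathcal C_1}r_S(y^t).\tag{24}$$

*Step 2: diverging coverage.* Let $\mathcal B$ consist of the clamped states at distance at least $\delta N$ from $\xi^1$. On examples of concept 1,

$$r_S\le(1+\tilde\ell_S/p)\,\ell_{\xi^1}/\tilde\ell_{\xi^1}.$$

By Lemma 2(a), the product of the last factors is $e^{o(N)}$. By Lemma 2(b), the product of the first factors has mean at most $\exp(2sDe^{-B})$. Thus (24) is at most $e^{o(N)}$.

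We now drop the conditioning and estimate $H(\xi^1)$. Its field term is $O(\sqrt{sk/p}+sk/p)=o(N)$ in $L^2$. With $f=\ln r_{\xi^1}$, the sum $\sum_tf(y^t)$ has mean $sD_1$. Since $w\le2^{|y|}/p$, we have $\langle f^2\rangle_0\le C\bar w/p$, and therefore $\mathbb Ef(y^1)^2\le Ck\bar w/p$. The variance of the sum given $\xi$ is thus $O(Nk)$ on average.

Bessel's inequality gives $\mathrm{Var}_z\langle f\rangle_z\le\omega\langle f^2\rangle_0$. The conditional mean of the sum therefore has variance at most $Cs^2\omega\bar w=o(N^2)$. Hence $-H(\xi^1)=sD_1+o(N)$.

The state $\xi^1$ alone has weight $\exp[sD_1-(1-h)N\ln2-o(N)]$, which is exponentially large. So $\mathcal B$ has vanishing Gibbs probability, for every fixed $\delta$.

*Step 3: finite coverage.* The hypothesis and Lemma 1(i) force $\kappa>1$. Then $D\sim D_1\sim k\ln2-\ln p$, and $\Delta$ in (9) is bounded below by a positive constant.

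Since $\mathbb E|\sum_ty^t|^2=O(N^2)$ in the Euclidean norm, the field term in (22) is $o(N)$ uniformly in $S$. Also $(1-1/p)^n=e^{-o(N)}$. Use $r_S\ge\ell_S/p$ on $\mathcal C_1$ and $r_S\ge1-1/p$ elsewhere. By (13), which holds for every fixed $\delta$, the total weight is at least

$$e^{-o(N)}p^{-|\mathcal C_1|}M_1(\mathcal C_1)=e^{N\Delta-o(N)}.$$

Fix $\zeta\in(0,1)$, and let $\mathcal B$ consist of the clamped states that fit fewer than $(1-\zeta)s$ pieces of concept 1. In (24), bound $r_S$ by $1+\ell_S/p$ and expand the product over subsets $T\subset\mathcal C_1$. Only subsets with $|T|<(1-\zeta)s$ contribute. By (13) and concavity, the weight of $\mathcal B$ is at most $e^{(1-\zeta)N\Delta+o(N)}$.

A typical Gibbs state therefore fits all but $o(s)$ pieces of concept 1. Since $\sum_{t\in\mathcal C_1}|y^t|^2=O(sk^2)$, the Cauchy–Schwarz inequality shows that the remaining pieces cover $o(sk)=o(N)$ sites. ∎

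## V. Continuous examples

In the mean-field theory of Ref. [1], the law of $\lambda$ enters only through $a$ and $b$. The critical number depends on more than that, and the examples of Sec. IV turn out to be extremal.

Call the examples *faint* if $\sup|y_1|\to0$. One instance is the continuous density $(1+3b\lambda)/2$ on $[-1,1]$ with $b\to0$. Another is given by binary examples of full activity with $b\to0$. Both have $k=Nb^2/a$, as do the pieces of Sec. IV.

**Corollary 2.** *Let $k/\ln p\to\bar\kappa\in(0,2)$. For faint examples $s_c=Np^{E+o(1)}$, where*

$$E=1-\bar\kappa\quad(\bar\kappa\le\tfrac23),\qquad E=\frac{(2-\bar\kappa)^2}{8\bar\kappa}\quad(\bar\kappa\ge\tfrac23).$$

*If $\bar\kappa\le1/\ln2$, the critical number of every law lies, up to factors $p^{o(1)}$, between that of error-free pieces (the smallest) and that of faint examples (the largest) of the same size $k$.*

*Proof.* For $0\le\sigma\le1$, all coefficients in

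$$\langle(1+y_1)^{1+\sigma}\rangle_0=1+\sum_{r\ge1}\binom{1+\sigma}{2r}\langle y_1^{2r}\rangle_0$$

are nonnegative. The left side therefore lies between $1+\frac12\sigma(1+\sigma)\omega$ and $1+(2^\sigma-1)\omega$. Faint examples attain the first bound up to $o(\omega)$, and error-free pieces attain the second. In the stated ranges $NI_1\le(1+o(1))\ln p$, so $D=o(k)$. The claims follow from (7) and Lemma 1(ii), on maximizing $\sigma-\bar\kappa\sigma(1+\sigma)/2$ over $[0,1]$. ∎

For $1/\ln2<\bar\kappa<2$, error-free pieces need $O(N/\ln N)$ examples per concept. Faint examples with the same $b^2/a$ need $N^{1+E+o(1)}$, with $E>0$. In this range, low activity gains a power of $N$ that no learning rule can recover from faint data.

## VI. Summary and concluding remarks

We have obtained the exact limit of categorization for an extensive number of random binary concepts. It holds for multi-state examples of any known law whose effective size diverges and is $o(N/\ln N)$. For initial states of small overlap the transition occurs at $sD=NI_s$. Below it, no network benefits from training. Above it, the absence of labels costs nothing. For error-free pieces of logarithmic size, the additive rule (22) attains the bound in equilibrium, exactly for $\kappa\notin[\frac12,1]$ and within a factor of two otherwise.

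The positive results concern information and equilibrium. We do not claim that the posterior can be sampled efficiently, or that a local dynamics for (22) equilibrates quickly. At fixed $h$, the window $1-h<R\le1$ is closed here only in the cases covered by Theorem 3. Examples of bounded effective size, and multi-state concepts, also lie outside the present theory.
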